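# Markovian Nash Equilibria Are Exponentially Harder to Learn than Non-Markovian Ones under State-Based Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised pre-training explores an environment without rewards in order to solve the tasks revealed later. With many agents, one hopes to escape the exponential size of the joint action space when rewards depend only on the state. We show that whether this is possible depends on the agents' memory. We consider general-sum Markov games with $N$ agents, $S$ states, horizon $T$ and time-averaged state rewards, in which agents observe the state but not each other's actions. For every $\epsilon$ below an absolute constant, reward-free learning of Markovian $\epsilon$-Nash equilibria requires $2^{\Omega(\min\{N,T/\epsilon^2\})}$ episodes, already with $O(\sqrt T)$ states, eight actions per agent and six successors per state. We give an algorithm that matches this exponent when the numbers of actions and successors are bounded. With bounded action sets and fixed $\epsilon$, non-Markovian equilibria need only $\mathrm{poly}(S,T)\log N$ episodes. The separation persists for a single known task: on a family of games with all parameters polynomial in $d$, a small constant accuracy costs $2^{\Omega(d)}$ episodes without memory and $\mathrm{poly}(d)$ with it. Both lower bounds come from a one-dimensional game in which every Markovian $\epsilon$-equilibrium makes most agents, at a constant fraction of the steps, best respond with precision $O(\epsilon/\sqrt T)$.

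## 1 Introduction

Zamboni, Mutti and Restelli (2025) ask for a principled account of unsupervised pre-training in multi-agent reinforcement learning. They consider downstream tasks given by state-based rewards, and note that covering all joint configurations suffers from the *curse of multiagency*. They propose to maximize the entropy of a small summary of the system, the mixture of the agents' state distributions. Their experiments pre-train and fine-tune policies without memory.

The proposal rests on a natural expectation: if rewards depend on a small summary, then preparing for all tasks should not be exponentially expensive. Think of many firms that care only about whether one index ends up high or low. A single bit cannot respond noticeably to each of many independent choices. Most firms should therefore be nearly indifferent and could keep their pre-trained behavior, so that only the effects of small coalitions need to be learned.

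This reasoning is correct if the agents have memory. Our main finding is that it fails exponentially for Markovian policies, the class for which equilibria of Markov games are usually defined and trained.

> **Research Questions:**
> (**Q1**) What should pre-training guarantee when agents may have different downstream rewards?
> (**Q2**) How many agents must be fine-tuned, and does memory change the answer?
> (**Q3**) How many reward-free episodes are enough?
> (**Q4**) How many are necessary, and does knowing the task remove the difficulty?

**Content Outline and Contributions.** Section 3 takes approximate Nash equilibrium as the answer to (**Q1**). Section 4 answers (**Q2**). With memory, the entropy of the summary divided by $\epsilon^2$ bounds the number of agents to fine-tune. Without memory, order $\min\{N,T/\epsilon^2\}$ agents can be needed even if the summary takes five values. The key step is the amplification result, Theorem 4.3. Section 5 answers (**Q3**) with one algorithm for both policy classes. Section 6 contains the main results, on (**Q4**): a reward-free lower bound whose exponent is optimal for bounded action sets and branching, and an exponential separation for a known task.

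## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Entropy, mutual information and Kullback–Leibler divergence are $H$, $I$ and $\mathrm{KL}$, with natural logarithms.

**Interaction Protocol.** A Markov game (MG) has $N$ agents, a set $\mathcal S$ of $S$ states, and action sets $\mathcal A_i$ of size at most $A$. An episode $s_1,\dots,s_T$ starts from a fixed $s_1$ and follows a kernel $P(\cdot\mid s,a)$, where $a$ is the joint action. The *branching* $\Gamma$, with $2\le\Gamma\le S$, bounds the number of successors of each state over all joint actions.

A *Markovian* policy has the form $\pi^i(\cdot\mid t,s)$. A *non-Markovian* policy may use all past states, the agent's own past actions, and private randomness drawn at the start. Different agents always randomize independently.

**Induced Distributions.** Let $d^\pi(s)=\frac1T\sum_{t\in[T]}\Pr^\pi(s_t=s)$. An *outcome map* $\Phi$ is a known, possibly random, map from $\mathcal S$ to a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. It turns $d^\pi$ into a distribution $d^\pi_\Phi$ on $\mathcal Y$. The identity gives the joint distribution of Zamboni et al. (2025). The local state of a uniformly random agent gives their mixture distribution.

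## 3 Problem Formulation

> (**Q1**) *What should pre-training guarantee when agents may have different downstream rewards?*

**Tasks.** A task consists of rewards $r_i:\mathcal S\to[0,1]$, with returns $J_i(\pi)=\langle r_i,d^\pi\rangle$. It *factors through* $\Phi$ if each $r_i(s)$ is the expectation of a $[0,1]$-valued function of $\Phi(s)$. A profile $\pi$ is an *$\epsilon$-Nash equilibrium* if no agent gains more than $\epsilon$ by switching to any non-Markovian policy. It is *Markovian* if all its policies are. Exact Markovian equilibria exist by backward induction.

**Learning Objectives.** The learner knows everything except $P$. It controls all agents and has a fixed budget of episodes. In *reward-free* learning, the task is revealed after the last episode. In *known-task* learning, it is revealed at the start. Our upper bounds hold for all tasks simultaneously. Our lower bounds apply even if success is required only with probability $2/3$ on each task.

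**Activity.** We measure fine-tuning relative to uniform play.

- A non-Markovian profile has *activity* at most $\Lambda$ if each agent $i$ decides at the start, with probability $1-p_i$, to play uniformly throughout, and $\sum_ip_i\le\Lambda$.
- A Markovian profile has activity at most $\Lambda$ if, at every $(t,s)$, each $\pi^i(\cdot\mid t,s)$ is a mixture giving weight $1-p_i$ to the uniform distribution, and $\sum_ip_i\le\Lambda$.

## 4 A Formal Characterization of Markovian Equilibria

> (**Q2**) *How many agents must be fine-tuned, and does memory change the answer?*

We begin with upper bounds. All proofs are in Appendix A.

**Theorem 4.1 (Sparse Equilibria).** *Let $\epsilon\in(0,1/2]$, and fix an MG and a task.*

*(i) If the task factors through $\Phi$, there is a non-Markovian $\epsilon$-Nash equilibrium $\pi$ of activity at most $H(d^\pi_\Phi)/\epsilon^2$.*

*(ii) There is a Markovian $\epsilon$-Nash equilibrium of activity at most $4T\log\Gamma/\epsilon^2$.*

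Part (i) makes the reasoning of the introduction precise, and gives the mixture entropy an operational meaning. The difficult question is whether the factor $T$ in (ii) is needed.

The obvious attempt at a hard game lets agents push a random walk, so that small pushes add up over time. This fails, because a few agents can use state feedback to confine the walk, after which nobody has much influence. The following game excludes all such equilibria. It has constants $\lambda,\theta\in(0,1/4]$, and we set $L=\lceil\sqrt T/\lambda\rceil$ and $\rho_0=\theta/\sqrt T$.

**Definition 4.2 (Guarded Walk).** There are $n+4$ agents:

- a *crowd* of $n$ agents, with joint action $a\in\{\pm1\}^n$;
- a *positive guard* and a *negative guard*, with actions $U,V\in\{0,1\}$ respectively;
- a *forecaster* and a *rival*, with actions $f,f'$ in the same finite set.

The game is specified by a *signal* $b(a,f)\in[-\frac14,\frac14]$ and a *score* $q(f;a,U,V)\in[0,1]$. Its states are the positions $y\in\{-L,\dots,L\}$, starting from $0$, and four absorbing states $(B,B')\in\{0,1\}^2$.

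From position $y$, the game is absorbed with probability $1/T$, with independent bits satisfying
$$\Pr(B=1)=\tfrac12+\tfrac{y}{2L},\qquad \Pr(B'=1)=\tfrac12+\tfrac12\big(q(f;a,U,V)-q(f';a,U,V)\big).$$
Otherwise the position stays fixed if $|y|=L$. If $|y|<L$, it takes a $\pm1$ step with mean
$$D=(1-U)(1-V)\,b(a,f)+\rho_0(V-U).$$

For $\sigma\in\{\pm1\}^n$, the task $r^\sigma$ pays only in absorbing states. The positive guard and the crowd agents with $\sigma_i=1$ receive $B$. The negative guard and the other crowd agents receive $1-B$. The forecaster receives $B'$ and the rival receives $1-B'$.

The game has $O(\sqrt T)$ states and branching $6$. All tasks $r^\sigma$ factor through five outcomes, obtained by merging the positions.

For a product of mixed actions, write $x_i=\mathbb Ea_i$, $u=\mathbb EU$, $v=\mathbb EV$ and $\bar b=\mathbb Eb$. The last quantity is affine in each $x_i$, with slope $\partial_i\bar b$. Call the product *$(\kappa,\rho)$-sharp* if:

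- **(S1)** the forecaster's expected score is within $\kappa$ of the best it can achieve;
- **(S2)** $u\le\kappa$ if $\bar b\ge0$, and $v\le\kappa$ if $\bar b\le0$;
- **(S3)** all but at most $\kappa n$ crowd agents satisfy $(1-u)(1-v)\big(|\partial_i\bar b|-\sigma_ix_i\,\partial_i\bar b\big)\le\rho$.

The expression in (S3) is the most by which agent $i$ can increase $\sigma_i\mathbb ED$.

**Theorem 4.3 (Amplification).** *For every $\kappa\in(0,1)$ there are positive constants $\lambda,\theta,K,\epsilon_0$, with $K\epsilon_0\le1$, for which the following holds. Let $T\ge8$ and $0<\epsilon\le\epsilon_0$. Let $\pi$ be a Markovian $\epsilon$-Nash equilibrium of any guarded walk with any task $r^\sigma$. Draw $t$ uniformly from $[\lfloor T/8\rfloor]$, and let $X_t$ be the position at time $t$ conditioned on no absorption so far. Then $\pi(\cdot\mid t,X_t)$ is $(\kappa,K\epsilon/\sqrt T)$-sharp with probability at least $9/10$.*

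The idea is that confining the walk requires drift in both directions. A guard can block the unfavorable drift and profit from the rest. Markovian opponents cannot punish this, because the state keeps no record of the deviation. In equilibrium the walk must therefore follow its own noise, and small pushes do add up.

**Corollary 4.4 (Dense Equilibria).** *There are constants $c,\epsilon_0>0$ such that, for $N\ge5$, $T\ge8$ and $0<\epsilon\le\epsilon_0$, some MG with branching $6$ has a five-outcome task whose Markovian $\epsilon$-Nash equilibria all have activity at least $c\min\{N,T/\epsilon^2\}$.*

## 5 An Algorithm for Reward-Free Pre-Training

> (**Q3**) *How many reward-free episodes are enough?*

By Theorem 4.1, it suffices to learn what small coalitions can do. A *command* $c$ assigns each agent either an action or the symbol $*$, meaning "play uniformly". Let $P(\cdot\mid s,c)$ be the resulting transition law, and let $\mathcal C_k$ contain the commands with at most $k$ entries other than $*$. A *controller* is a randomized, history-dependent rule for choosing commands in $\mathcal C_k$. We use the known-state scheme of Kearns and Singh (2002).

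> **Algorithm: Coalition Exploration**
>
> **Input:** coalition size $k$, accuracy $\alpha$, sample size $m$.
> 1. Call a state *known* once $m$ samples have been recorded there.
> 2. For known $s$ and $c\in\mathcal C_k$, let $\hat P(\cdot\mid s,c)$ be the empirical next-state law of the samples whose joint action agrees with $c$. In all other cases, or if there is no such sample, use a self-loop.
> 3. Find a controller maximizing the $\hat P$-probability of visiting an unknown state before time $T$. If this probability is at most $2\alpha$, **output** $\hat P$.
> 4. Run the controller for one episode. At the first unknown state before time $T$, play a uniform joint action and record it with the next state. Return to step 1.

Given a task, we return the equilibrium of Theorem 4.1 in the model $\hat P$, at accuracy $\epsilon/2$.

**Theorem 5.1 (Sample Complexity).** *Let $\epsilon,\delta\in(0,1)$. With suitable inputs and a budget of*
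$$A^{k}\,\mathrm{poly}(S,T,k,1/\epsilon)\log(2NA/\delta)$$
*episodes, the following guarantees hold with probability at least $1-\delta$.*

*(i) For $k=\min\{N,O(\log|\mathcal Y|/\epsilon^2)\}$, the algorithm yields a non-Markovian $\epsilon$-Nash equilibrium for every task that factors through $\Phi$.*

*(ii) For $k=\min\{N,O(T\log\Gamma/\epsilon^2)\}$, it yields a Markovian $\epsilon$-Nash equilibrium for every task.*

With $\mathcal Y=\mathcal S$ and fixed $A,\epsilon,\delta$, part (i) uses $\mathrm{poly}(S,T)\log N$ episodes.

**Limitations.** The guarantee is statistical, and we do not claim that the equilibrium can be computed efficiently. The degree of the polynomial in (i) grows as $1/\epsilon^2$. The bound also retains a polynomial factor in $S$ when $\mathcal Y$ is small.

## 6 Lower Bounds

> (**Q4**) *How many episodes are necessary, and does knowing the task remove the difficulty?*

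**Theorem 6.1 (Reward-Free Learning).** *There are constants $c,\epsilon_0>0$ such that, for $N\ge5$, $T\ge8$ and $0<\epsilon\le\epsilon_0$, reward-free learning of Markovian $\epsilon$-Nash equilibria requires at least*
$$\tfrac13\exp\big(c\min\{N,T/\epsilon^2\}\big)$$
*episodes. This holds for games with $S=O(\sqrt T)$, $A=8$ and $\Gamma=6$, and tasks that factor through five outcomes.*

On this class, Theorems 5.1 and 6.1 determine the sample complexity as $2^{\Theta(\min\{N,T/\epsilon^2\})}$, up to factors polynomial in $S,T,1/\epsilon,\log N$.

The proof uses the task to send the crowd to one of exponentially many regions of the joint action space. For a single known task, the forecaster can steer the crowd instead, and this encodes a fixed-point problem.

**Theorem 6.2 (Known Task).** *There is a constant $\epsilon_0>0$ such that, for all large $d$, there is a family of MGs with*
$$N=O(d^2),\qquad A=4d,\qquad S=O(d^{5/2}),\qquad T=O(d^5)$$
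*and one common five-outcome task, for which:*

*(i) learning a Markovian $\epsilon_0$-Nash equilibrium requires $2^{\Omega(d)}$ episodes, even when the task is known;*

*(ii) learning a non-Markovian $\epsilon_0$-Nash equilibrium takes $\mathrm{poly}(d)$ episodes, even reward-free.*

**Takeaways.** In these games, the distribution on which the rewards depend has entropy at most $\log5$ under every policy. Still, no exploration objective gives a sample-efficient route to Markovian equilibria. The lower bounds use only Markovian deviations, so they do not depend on what else a deviator observes. They also hold for queries to a simulator of $P$.

## 7 Related Works

**State Entropy and Memory.** State entropy maximization is due to Hazan et al. (2019), and its multi-agent formulation to Zamboni et al. (2025). Mutti et al. (2022) show that memory can raise the optimal single-trial entropy. Our separation is different in kind: exact Markovian solutions exist, but take exponentially many samples to approximate. Barakat et al. (2026) learn Nash equilibria of convex Markov games that have a potential, a structure we do not assume.

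**The Curse of Multiagency.** The reward-free bounds of Liu et al. (2021) scale with $\prod_i|\mathcal A_i|$. Coarse correlated equilibria of a given task avoid this factor (Song et al., 2022), even in non-stationary Markovian policies (Daskalakis et al., 2023). The latter work also shows that *stationary* ones are computationally hard, whereas our bounds are information-theoretic and allow time dependence. The exponential query bounds of Babichenko (2016) and Rubinstein (2016) concern one-step games with arbitrary action-dependent payoffs, where memory plays no role. We know of no earlier exponential separation in sample complexity between Markovian and non-Markovian Nash equilibria.

**Influence in Large Games.** The principle that few independent agents can be pivotal goes back to Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000). Sugaya and Wolitzky use a mutual-information form of it in repeated games. Theorem 4.1 combines this principle with a response rule resembling inverse gap weighting (Abe and Long, 1999) and a total-variance bound (Azar et al., 2013). A crowd that keeps pushing against a forecast which already anticipates it recalls the career-concerns model of Holmström (1999).

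## 8 Conclusions and Perspectives

At fixed accuracy, state-based rewards remove the exponential dependence on the number of agents when the agents have memory. For Markovian equilibria, that dependence returns once the horizon is of order $\epsilon^2N$, even when only five outcomes matter.

Several questions remain. We have not shown that the factors $\log A$ and $\log\Gamma$ are necessary in the Markovian exponent. Our known-task exponent, of order $T^{1/5}$, does not match the upper bound. The constants $\epsilon_0$ are small and not optimized. It is also open how many bits of memory suffice for polynomial sample complexity.

## A Proofs of the Main Theoretical Results

### A.1 Sparse Equilibria

**Lemma A.1.** *Consider a finite one-step game in which a mixed profile $x$ induces an outcome $Y\sim d^x$. Agent $i$ has utility $r_i(Y)\in[0,1]$ and a default strategy $*$. For $\eta\in(0,1]$ and $\gamma>0$, there is a profile $x_i=(1-p_i)\delta_*+p_iy_i$ such that each agent's regret is at most $\eta(\mathrm{Var}_{d^x}r_i+\gamma)$, and*
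$$\sum_ip_i\le \frac{H(d^x)}{\eta^2\gamma}.$$

*Proof.* Let $g_i(x)$ be the gain of a best response to $x_{-i}$ over $*$. Define the continuous functions
$$\vartheta_i=\eta(\mathrm{Var}_{d^x}r_i+\gamma),\qquad p_i=1-\vartheta_i/\max\{g_i,\vartheta_i\}.$$
Map $x$ to the set of profiles $((1-p_i)\delta_*+p_iy_i)_i$, where $y_i$ ranges over mixed best responses to $x_{-i}$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $x$. At $x$, agent $i$ has regret $(1-p_i)g_i=\min\{g_i,\vartheta_i\}$.

Sample from $x$ using independent coins $E_i\sim\mathrm{Ber}(p_i)$ that select $y_i$. If $p_i>0$, let $d_i$ be the law of $Y$ given $E_i=1$. Then $\langle r_i,d_i-d^x\rangle=\vartheta_i$. The variational formula for KL, with $e^z\le1+z+z^2$ for $z\le1$, gives
$$\mathrm{KL}(d_i\|d^x)\ge\eta\vartheta_i-\eta^2\mathrm{Var}_{d^x}r_i=\eta^2\gamma.$$
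Since the coins are independent,
$$H(d^x)\ge\sum_iI(E_i;Y)\ge\sum_ip_i\,\mathrm{KL}(d_i\|d^x)\ge\eta^2\gamma\sum_ip_i.\qquad\square$$

*Proof of Theorem 4.1.* Treat $*$ as an additional action.

(i) Take as pure strategies the default "always $*$" and all deterministic maps from state histories to $\mathcal A_i$. Every deviation is a mixture of these. Apply Lemma A.1 with outcome law $d^\pi_\Phi$, $\eta=2\epsilon$ and $\gamma=1/4$. Variances are at most $1/4$, which gives the claim.

(ii) Set $W_{i,T}=r_i/T$ and work backward. At $(t,s)$, apply Lemma A.1 with the next state as outcome, utilities $W_{i,t+1}$, $\eta=\epsilon/2$ and $\gamma=1/T$. This defines $\pi(\cdot\mid t,s)$ with the stated activity. Let $W_{i,t}(s)$ be $r_i(s)/T$ plus agent $i$'s best-response value in this one-step game. Then $W_{i,1}(s_1)$ is its optimal deviation return.

Under $\pi$, the process $M_t=\sum_{j<t}r_i(s_j)/T+W_{i,t}(s_t)$ lies in $[0,1]$. The difference $M_t-\mathbb E_tM_{t+1}\ge0$ is the one-step regret. Hence
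$$\mathrm{Var}_t(M_{t+1})\le\mathbb E_t(1-M_{t+1})^2-(1-M_t)^2,$$
so the expected variances sum to at most $1$. Therefore
$$W_{i,1}(s_1)-J_i(\pi)=M_1-\mathbb EM_T\le\eta(1+T\gamma)=\epsilon.\qquad\square$$

Neither argument uses the meaning of $*$. Both therefore apply to any kernel on commands, including $\hat P$.

### A.2 Amplification

*Proof of Theorem 4.3.* Put $T_0=\lfloor T/8\rfloor\ge T/16$ and $\rho=K\epsilon/\sqrt T$. Call the guards and the crowd agents *pullers*. A puller has sign $\varsigma=1$ if it receives $B$, and $\varsigma=-1$ otherwise. Its *stage regret* is the most by which it can increase $\varsigma\,\mathbb ED$ at a given $(t,y)$.

**Step 1: returns.** The absorption time is independent of play. Let $(X_t)$ be the position chain with absorption switched off. Absorption on the $t$-th transition enters the return with weight
$$w_t=\tfrac1T(1-\tfrac1T)^{t-1}(1-\tfrac tT),\qquad \bar w:=\sum_{t<T}w_t=(1-\tfrac1T)^T\ge\tfrac14.$$
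Let $\tau$ be an independent time with law $w_t/\bar w$. Then
$$\Pr(\tau>T_0)\ge\tfrac12,\qquad \Pr(\tau=t)\ge\tfrac1{2T}\ge\tfrac1{32T_0}\quad(t\le T_0).\tag{1}$$

Under any Markovian profile, a puller's return is $\frac{\bar w}2(1+\varsigma\,\mathbb EX_\tau/L)$. The forecaster's return is $\frac{\bar w}2(1+\mathbb E[q(f)-q(f')])$, with actions drawn at $(\tau,X_\tau)$. The rival's return has the opposite sign before the expectation. Thus no Markovian deviation improves the corresponding parenthesis by more than $8\epsilon$.

**Step 2: the forecaster.** The forecaster can copy the rival's policy, which makes the expected score difference zero at every $(t,y)$. So $\mathbb E[q(f)-q(f')]\ge-8\epsilon$ under $\pi$.

Let $q^*(t,y)$ be the best expected score at $(t,y)$. The rival can attain it without changing the law of $X$, so $\mathbb E[q^*-q(f')]\le8\epsilon$. Hence $\mathbb E[q^*-q(f)]\le16\epsilon$. By (1) and Markov's inequality, (S1) fails with probability at most $512\epsilon/\kappa$.

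**Step 3: the walk follows its noise.** Let $\xi_t$ be independent uniform variables on $[0,1]$. A drift field $\delta_t(y)$ defines a walk from $0$, frozen at $\pm L$, that steps up exactly when $\xi_t\le(1+\delta_t(y))/2$.

Pointwise ordered fields give ordered walks. Indeed, two unfrozen walks have the same parity, so they cannot cross without meeting. When they meet, the order of the fields preserves their order. Freezing at an endpoint also preserves it.

We compare four walks:

- $X$ uses the equilibrium field $\delta=\mathbb ED$.
- $X^0$ uses the zero field.
- $X^-$ uses the constant field $-\rho_0$.
- $X^+$ results when the positive guard plays $U=1$ wherever $\delta<-\rho_0$, and follows $\pi$ elsewhere.

Playing $U=1$ guarantees $D\ge-\rho_0$. Hence $X^+\ge X$, $X^+\ge X^-$ and $X^0\ge X^-$.

The negative guard can guarantee $D\le\rho_0$ by always playing $V=1$. Since $T\rho_0/L\le\theta$, equilibrium implies $\mathbb EX_\tau/L\le\theta+8\epsilon$. It also implies $\mathbb E[X^+_\tau-X_\tau]/L\le8\epsilon$. Moreover, $\mathbb EX^0_\tau=0$ and $\mathbb EX^-_\tau/L\ge-\theta$. Using
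$$|X-X^0|\le(X^+-X)+(X^+-X^-)+(X^0-X^-),$$
we obtain
$$\mathbb E|X_\tau-X^0_\tau|/L\le\Delta:=3\theta+24\epsilon.\tag{2}$$

Also $\mathbb E(X_t^0)^2\le T\le\lambda^2L^2$. A frozen walk stays frozen, so (1) and (2) give, for $t\le T_0$,
$$\Pr(|X^0_t|=L)\le\lambda^2,\qquad\Pr(|X_t|=L)\le2\,\mathbb E|X_\tau|/L\le2(\lambda+\Delta).\tag{3}$$

**Step 4: small pushes add up.** Fix a puller. For $t\le T_0$, let $G_t$ be the event that $|X_t|<L$ and its stage regret at $(t,X_t)$ exceeds $\rho$. Put $\alpha=T_0^{-1}\sum_{t\le T_0}\Pr(G_t)$. Consider the Markovian deviation that, at exactly these pairs $(t,y)$, mixes in a best response so as to change the drift by $\varsigma\rho$.

We represent this deviation by changing the law of the noise. Let $p=(1+\delta_t(X_t))/2\in[\frac38,\frac58]$. Under a new measure $Q$, on $G_t$ the conditional density of $\xi_t$ given the past is
$$1+\frac{\varsigma\rho}{2p}\ \text{ on }[0,p],\qquad 1-\frac{\varsigma\rho}{2(1-p)}\ \text{ on }(p,1].$$
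In all other cases $\xi_t$ remains uniform. The walks remain the same functions of $(\xi_t)$, and $\tau$ is unchanged. Under $Q$, the walk $X$ has exactly the law produced by the deviation.

Each conditional density has second moment at most $1+\frac{16}{15}\rho^2$. Since $K\epsilon\le1$, the variance of the full likelihood ratio is at most $\exp(\frac{16}{15}T_0\rho^2)-1\le(K\epsilon)^2$. Cauchy–Schwarz then gives, for every bounded $h$,
$$|\mathbb E_Qh-\mathbb Eh|\le K\epsilon\sqrt{\mathbb Eh^2}.\tag{4}$$

Under $Q$, the conditional drift of $\varsigma X^0$ equals $\rho/(2\max\{p,1-p\})\ge\rho/2$ on $G_t\cap\{|X^0_t|<L\}$, and is zero otherwise. By (1), (3), (4) and $L\le2\sqrt T/\lambda$,
$$\frac{\varsigma\,\mathbb E_QX^0_\tau}L\ \ge\ \frac\rho{4L}\sum_{t\le T_0}Q(G_t,\,|X_t^0|<L)\ \ge\ \frac{K\epsilon\lambda}{128}\,(\alpha-\lambda^2-K\epsilon).$$

Take $h=\varsigma(X_\tau-X^0_\tau)/L$. Since $|h|\le2$, (2) gives $\mathbb Eh^2\le2\Delta$. The gain of the deviation is
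$$\frac{\varsigma\,(\mathbb E_QX_\tau-\mathbb EX_\tau)}L=\frac{\varsigma\,\mathbb E_QX^0_\tau}L+\mathbb E_Qh-\mathbb Eh,$$
and it is at most $8\epsilon$. Applying (4) and rearranging,
$$\alpha\le\lambda^2+K\epsilon+\frac{128}\lambda\Big(\frac8K+\sqrt{2\Delta}\Big).\tag{5}$$

**Step 5: constants.** Choose, in this order, $\lambda$ small, $\theta$ small, $K$ large and $\epsilon_0$ small. We can make the right side of (5), plus $2(\lambda+\Delta)$, at most $\kappa/40$ for all $\epsilon\le\epsilon_0$. We can also ensure $K\epsilon_0\le\kappa\theta$ and $512\epsilon_0\le\kappa/40$.

By (3) and (5), each puller then has stage regret above $\rho$ with probability at most $\kappa/40$. Markov's inequality shows that (S3) fails with probability at most $1/40$. Step 2 gives the same bound for (S1).

If $\bar b\ge0$, the positive guard gains at least $u\rho_0$ by playing $U=0$. Stage regret at most $\rho$ then forces $u\le\rho/\rho_0\le\kappa$. The negative guard is symmetric. So (S2) fails with probability at most $1/20$, and the total failure probability is at most $1/10$. $\square$

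### A.3 The Upper Bounds

*Proof of Theorem 5.1.* Note that $|\mathcal C_k|\le(NA+1)^k$. Take
$$\alpha=\frac\epsilon{20},\qquad m_0=\Big\lceil\frac{4T^2}{\alpha^2}\Big(S+\log\frac{3S|\mathcal C_k|}\delta\Big)\Big\rceil,\qquad m=2A^km_0,$$
and allow $\lceil2Sm/\alpha\rceil$ episodes.

Imagine drawing each state's $m$ recorded samples in advance. A sample agrees with a given $c\in\mathcal C_k$ with probability at least $A^{-k}$. Fewer than $m_0$ agree with probability at most $e^{-m_0/4}$. Given at least $m_0$ agreements, the total variation error exceeds $\alpha/T$ with probability at most $2^Se^{-2m_0\alpha^2/T^2}$. Thus all estimates have error at most $\alpha/T$, except with probability $2\delta/3$. Condition on such samples.

For any controller, the real and model trajectories can be coupled to agree up to and including the first unknown state, except with probability $\alpha$. Each episode therefore records a sample with conditional probability at least $\alpha$. At most $Sm$ samples are needed, so the algorithm stops within budget except with probability $e^{-Sm/4}\le\delta/3$. When it stops, the real and model state trajectories of every controller are within $3\alpha$ in total variation.

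Now apply Theorem 4.1 to $\hat P$ at accuracy $\epsilon/2$. The activity bound is $\Lambda=4\log|\mathcal Y|/\epsilon^2$ in (i). In (ii) it is $\Lambda=16T\log(\Gamma+1)/\epsilon^2$, allowing for self-loops.

Independent coins of total mean at most $\Lambda$ have at least $k$ successes with probability at most $e^\Lambda2^{-k}$. Choose $k=\lceil2\Lambda+\log_2(1/\alpha)\rceil$ in (i) and $k=\lceil2\Lambda+\log_2(T/\alpha)\rceil$ in (ii), capped at $N$. Under either kernel, and even with one deviator, a command outside $\mathcal C_k$ is then ever issued with probability at most $\alpha$.

Replacing such commands by $(*,\dots,*)$ gives a controller. So real and model returns differ by at most $5\alpha$, both in equilibrium and under every unilateral deviation. The real gain from deviating is at most $\epsilon/2+10\alpha=\epsilon$. $\square$

### A.4 The Reward-Free Lower Bound

*Proof of Theorem 6.1 and Corollary 4.4.* Use Theorem 4.3 with $\kappa=10^{-3}$. Set $\rho=K\epsilon/\sqrt T$ and
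$$n=\min\big\{N-4,\ \lfloor(\kappa/(160\rho))^2\rfloor\big\}.$$
Decrease $\epsilon_0$ if needed, so that $n\ge1$. Then $n=\Omega(\min\{N,T/\epsilon^2\})$. Any remaining agents have no effect and zero reward.

**The games.** A Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of the cube. Greedy selection therefore gives a code $\mathcal Z\subset\{\pm1\}^n$ with $|\mathcal Z|\ge e^{n/8}$ and pairwise distances above $n/4$.

The unknown part of the game is one bit $z_\sigma$ for each $\sigma\in\mathcal Z$. Let $z(a)=z_\sigma$ if $a$ is within distance $n/8$ of $\sigma$, and $z(a)=0$ if there is no such codeword.

The forecaster plays $f=(\phi,g)\in\{\pm1,\pm\mathrm i\}\times\{0,1\}$. With $\beta=1/(10\sqrt n)$ and $\Psi=\phi\exp(\mathrm i\beta\sum_ja_j)$, define
$$b=\tfrac14\operatorname{Im}\Psi,\qquad q=\tfrac1{20}\big(5+\operatorname{Re}\Psi+4(U-V)\operatorname{Im}\Psi\big)+\tfrac12\mathbf 1\{g=z(a)\}.$$
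The two terms of $q$ involve separate components of $f$, so (S1) bounds the regret in each.

**Sharp profiles.** Fix $\sigma\in\mathcal Z$ and a $(\kappa,\rho)$-sharp profile, and let $\omega=\mathbb E\Psi$. By independence,
$$\big|\mathbb E\exp(\mathrm i\beta\textstyle\sum_ja_j)\big|\ge\cos^n\beta\ge0.995.$$
One of the four phases is within angle $\pi/4$ of any prescribed direction. Also, (S2) gives $(u-v)\operatorname{Im}\omega\le\kappa$. Hence (S1) implies
$$1\ge\operatorname{Re}\omega\ge0.7\sqrt{1+16(u-v)^2}-24\kappa.$$
Thus $\operatorname{Re}\omega\ge0.67$ and $|u-v|\le0.3$. Since (S2) gives $\min\{u,v\}\le\kappa$, we have $(1-u)(1-v)\ge\frac12$.

Write $\omega=\omega_{-j}(\cos\beta+\mathrm ix_j\sin\beta)$, where $\omega_{-j}$ omits agent $j$'s factor. Then $|\omega-\omega_{-j}|\le\beta\le0.1$, and
$$\partial_j\bar b=\tfrac14\sin\beta\,\operatorname{Re}\omega_{-j}\ge\frac1{80\sqrt n}.$$
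By (S3), all but $\kappa n$ agents satisfy $1-\sigma_jx_j\le160\sqrt n\rho\le\kappa$. A binary mixed action with mean $x_j$ has $p_j\ge|x_j|$, so the activity is at least $(1-\kappa)^2n$. This proves Corollary 4.4.

The expected distance from $a$ to $\sigma$ is at most $1.5\kappa n$. Hence $z(a)=z_\sigma$ with probability at least $1-12\kappa$. By (S1), $\Pr(g=z(a))\ge1-14\kappa$, and so $\Pr(g=z_\sigma)\ge1-26\kappa$.

**Decoding.** Given a Markovian $\epsilon$-equilibrium for $r^\sigma$, draw $(t,X_t)$ as in Theorem 4.3, and then draw $g$ from the forecaster's policy. We get $g=z_\sigma$ with probability at least $0.9(1-26\kappa)>\frac12$. The position chain does not involve $z$, so the law of $g$ can be computed from the policy alone. Its more likely value is $z_\sigma$.

Draw all bits independently and uniformly, and draw $\sigma$ uniformly from $\mathcal Z$. An episode consults at most one bit, at absorption. Reveal that bit to the learner. After $M$ reward-free episodes, the unrevealed bits are still uniform. Decoding therefore succeeds with probability at most $\frac12+\frac M{2|\mathcal Z|}$. Success probability $2/3$ requires $M\ge|\mathcal Z|/3\ge e^{n/8}/3$. $\square$

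### A.5 The Known-Task Lower Bound

We use two published results.

**Fact A.2** (Babichenko, 2016, extending Hirsch et al., 1989, to randomized algorithms). *There are constants $\ell\ge1$ and $\eta_0>0$ with the following property. Suppose a randomized algorithm, given value queries to any $F:[-1,1]^d\to[-1,1]^d$ that is $\ell$-Lipschitz in $\|\cdot\|_\infty$, finds $z$ with $\|F(z)-z\|_\infty\le\eta_0$ with probability at least $2/3$. Then it makes $2^{\Omega(d)}$ queries in the worst case.*

**Fact A.3** (Alon et al., 1986). *There are vectors $M_1,\dots,M_n\in\{\pm1\}^d$, with $n=O(d^2)$, such that a uniformly chosen one has 4-wise independent uniform coordinates.*

By repeating the list, assume $n\ge d^2$. For $\nu\in\mathbb R^d$, put $\zeta_i=\langle\nu,M_i\rangle$. The average of $\zeta_i^2$ is $\|\nu\|_2^2$, and the average of $\zeta_i^4$ is at most $3\|\nu\|_2^4$. Hölder's inequality and Cauchy–Schwarz give
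$$\frac1n\sum_i|\zeta_i|\ge\frac{\|\nu\|_2}{\sqrt3},\qquad\frac1n\sum_{i\in E}|\zeta_i|\le\sqrt\kappa\,\|\nu\|_2\quad\text{if }|E|\le\kappa n.\tag{6}$$

*Proof of Theorem 6.2.* Use Theorem 4.3 with $\kappa=10^{-3}$ and $\epsilon=\epsilon_0$. Set
$$\eta=\eta_0/6,\qquad R=2\sqrt d,\qquad T=\lceil(24Rn/\eta)^2\rceil.$$
Then $\rho=K\epsilon_0/\sqrt T$ satisfies $24Rn\rho\le\eta$.

**The games.** Let $\Pi$ clip each coordinate to $[-1,1]$. For $F$ as in Fact A.2, define $G(z)=F(\Pi z)-z$, which is $2\ell$-Lipschitz. The crowd encodes the point $Z=\frac Rn\sum_ia_iM_i$.

The forecaster plays $f=(e,m)$, where $e$ is a signed coordinate vector and $m\in\{\pm1\}$. Define
$$b=\tfrac1{12}\big(\langle e,Z\rangle/R+2m\big),$$
$$q=\tfrac14\big(1+m(U-V)\big)+\tfrac12\mathbf 1\big\{\langle e,G(Z)\rangle\ge\|G(Z)\|_\infty-2\eta\big\}.$$
The task is $r^\sigma$ with $\sigma=(1,\dots,1)$. The sizes are as stated in the theorem.

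Fix a $(\kappa,\rho)$-sharp profile, and put $z=\mathbb EZ$ and $\nu=\mathbb Ee$. We show that $\Pi z$ is an approximate fixed point. As before, (S1) bounds the regret in each term of $q$.

**The guards rarely block.** Suppose $u-v>\frac14$. Then (S1) gives $\mathbb Em\ge1-16\kappa$, so $\bar b>0$. By (S2), $u\le\kappa$, a contradiction. The case $v-u>\frac14$ is symmetric. Since $\min\{u,v\}\le\kappa$, we get $(1-u)(1-v)\ge\frac12$.

**The forecaster points along $G$.** By Hoeffding's inequality, for large $d$,
$$\Pr\big(\|G(Z)-G(z)\|_\infty>\eta\big)\le2d\exp\Big(-\frac{n\eta^2}{8\ell^2R^2}\Big)\le\kappa.$$
A vector $e$ maximizing $\langle e,G(z)\rangle$ therefore passes the test in $q$ with probability at least $1-\kappa$. By (S1), the forecaster passes it with probability at least $1-3\kappa$.

Consequently, $\langle e,G(z)\rangle\ge\|G(z)\|_\infty-4\eta$ with probability at least $1-4\kappa$. The inner product is always at least $-\|G(z)\|_\infty$, so
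$$\langle\nu,G(z)\rangle\ge(1-8\kappa)\|G(z)\|_\infty-4\eta.\tag{7}$$

**The crowd follows.** Here $\partial_i\bar b=\zeta_i/(12n)$. By (S3), $|\zeta_i|-x_i\zeta_i\le24n\rho$ outside a set of at most $\kappa n$ agents. On that set, the same expression is at most $2|\zeta_i|$. By (6),
$$\langle\nu,z\rangle=\frac Rn\sum_ix_i\zeta_i\ \ge\ R\Big(\frac1{\sqrt3}-2\sqrt\kappa\Big)\|\nu\|_2-24Rn\rho\ \ge\ \|\nu\|_1-\eta.$$
Since $\langle\nu,F(\Pi z)\rangle\le\|\nu\|_1$, we obtain $\langle\nu,G(z)\rangle\le\eta$. With (7), this gives $\|G(z)\|_\infty\le6\eta=\eta_0$. Clipping is nonexpansive and fixes $F(\Pi z)$, so $\|F(\Pi z)-\Pi z\|_\infty\le\eta_0$.

**The reduction.** An episode can be simulated with at most one query to $F$, made at absorption. Given the learner's Markovian output, compute $\Pi z$ at each of the at most $T(2L+1)$ pairs $(t,y)$, and test each candidate with one query. If the output is an $\epsilon_0$-Nash equilibrium, Theorem 4.3 guarantees that some candidate passes. By Fact A.2, the learner needs $2^{\Omega(d)}-\mathrm{poly}(d)=2^{\Omega(d)}$ episodes. This proves (i).

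For (ii), apply Theorem 5.1(i) with $|\mathcal Y|=5$. Then $k=O(1/\epsilon_0^2)$ is a constant, and the budget is polynomial in $d$. $\square$
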